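# A One-Quarter Threshold for Collaborative Imputation with Linear Intratemporal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative imputation learns one dependency model per attribute and fills the missing cells by minimizing a single sum of squared residuals. Existing guarantees concern descent and stationarity. We determine when a meaningful limit ceases to exist for unregularized linear models that predict each attribute from the others in the same tuple. Suppose there are $m\ge289$ attributes and every tuple misses more than $(m+17)/4$ cells. Then every second-order stationary point has zero cost, whatever the observed values, the missing positions and the number of tuples. For almost all data, such a point is vacuous: on all but $m^2$ tuples, its model would fit any observations perfectly. The threshold is tight up to an additive constant, since positive-cost local minima can exist with $k$ missing cells per tuple whenever $k<(m-1)/4$. A weaker explicit bound covers smaller $m$. The asymptotic upper bound $1/4$ changes little under weak lag terms, whereas unrestricted lag terms can remove it.

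## 1 INTRODUCTION

The CIHMD algorithm of [1] updates missing cells and dependency models together, by gradient descent on one imputation cost. Proposition 4 of [1] concerns the monotone decrease of this cost, and Propositions 6 and 7 bound sums of squared gradients for the parallel version PCIHMD. Without lag terms, the cost is exactly the objective of Optimized Linear Imputation (OLI) [2].

One would like to strengthen such results to convergence to a good minimizer. Global minimizers are the wrong target.

**Example 1.** Suppose every tuple has a missing cell. Predict each attribute by minus the sum of the others, and fill each tuple so that its entries sum to zero. The cost is zero regardless of what was observed.

Any useful minimizer must therefore be sought among the local ones. We ask how much data can be missing before all positive-cost local minima disappear.

### 1.1 Challenges

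(1) Showing that the true model is unstable under some distribution is not enough, because a slightly biased model might be stable. We must treat every stationary point of every data set.

(2) Stationary points may be singular or arbitrarily ill-conditioned. A descent direction must cope with this while never letting an attribute predict itself.

### 1.2 Contributions

Items (1)–(3) concern linear models without lag terms.

(1) At every second-order stationary point, the residual-weighted number of missing cells per tuple is at most $m/4+O(1)$ (Proposition 3). No assumption on the data or the missing mechanism is needed.

(2) This bound is tight up to an additive constant (Proposition 4).

(3) Suppose every tuple exceeds the bound. Under a mild rank condition, there is no positive-cost valley, even an unbounded one (Proposition 5). For all but finitely many step sizes, gradient descent almost never converges to a positive-cost point (Proposition 6). The remaining zero-cost points are vacuous for almost all data (Proposition 7).

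(4) Lag terms of small relative strength $\delta$ raise the asymptotic bound $1/4$ by $O(\delta)$ at most (Proposition 8). Some restriction on them is necessary (Proposition 9).

## 2 FOUNDATIONS

Consider $n$ tuples over $m\ge2$ attributes. Tuple $t$ misses the attributes in $M_t$, and $k_t=|M_t|$. A *filling* is a matrix $X\in\mathbb R^{m\times n}$, with tuples as columns, that agrees with the observed cells. A matrix $Z$ is *admissible* if it vanishes on the observed cells. Unmarked norms and inner products are Euclidean or Frobenius.

**Definition 1 (Dependency model).** A model with window $\ell<n/2$ consists of a matrix $A\in\mathbb R^{m\times m}$ with unit diagonal, a vector $b\in\mathbb R^m$, and lag coefficients $\phi_{is}$. Its residual is

$$R=AX+\mathcal BX+b\mathbf 1^\top,\qquad (\mathcal BX)_{it}=\sum_{0<|s|\le\ell}\phi_{is}X_{i,t+s},\tag{1}$$

with time taken modulo $n$. The model is *intratemporal* if $\ell=0$.

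The case $\ell=1$ gives the models of [1, Appendix A.9], whose lag terms we read as neighbours of the predicted attribute. The case $\ell=0$ gives those of [2].

**Definition 2 (Imputation cost).** The cost is $\Theta=\|R\|^2$, as a function of the missing cells and the free model coefficients.

**Definition 3 (Stable point).** A point is *stable* if $\nabla\Theta=0$ and $\nabla^2\Theta\succeq0$. Every local minimum is stable.

Let $E$ have zero diagonal and let $Z$ be admissible. Along the line $(A+sE,\ b+s\dot b,\ X+sZ)$, the coefficient of $s^2$ in $\Theta$ is

$$Q(E,\dot b,Z)=\|EX+\dot b\mathbf 1^\top+AZ+\mathcal BZ\|^2+2\langle R,EZ\rangle.\tag{2}$$

It is nonnegative at a stable point.

Write $R_i$ for the rows of $R$ and $r_t$ for its columns, and put

$$G=RR^\top,\qquad d_i=\|R_i\|^2,\qquad D=\operatorname{diag}(d_i).$$

Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{Ae_j:j\in M_t\}$. Let $\Pi$ act on $m\times n$ matrices by applying $\Pi_t$ to column $t$. Its range is $\{AZ:Z\text{ admissible}\}$.

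**Lemma 1.** *Suppose the gradient with respect to the model vanishes.*

*(i) We have $R\mathbf 1=0$, $RX^\top=D$ and $\ker G=\operatorname{span}\{e_i:d_i=0\}$. If $\ell=0$, then $G=AD$.*

*(ii) Suppose also that the point is stable, and that $AZ=0$ implies $\mathcal BZ=0$ for admissible $Z$ (automatic if $\ell=0$). Then $\operatorname{rank}\Pi_t=k_t$ whenever $r_t\ne0$.*

## 3 THE ONE-QUARTER THRESHOLD

Define

$$\beta(m)=\begin{cases}\left(\tfrac12\sqrt{m-1}+\sqrt2\right)^2,&2\le m<289,\\[2pt] (m+17)/4,&m\ge289.\end{cases}$$

### 3.1 Mixing the Dependency Models

Let $\ell=0$. We mix the models by replacing $(A,b)$ with $(I+sT)(A,b)$, which is allowed when $TA$ has zero diagonal. At the same time, we move the missing cells along an admissible $Z$ with

$$AZ=U:=-\Pi\big((T+T^\top)R\big).$$

The residual becomes $(I+sT)(R+sU)$. Since $\langle(T+T^\top)R,U\rangle=-\|U\|^2$, Formula 2 reduces to

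$$Q=\|TR+U\|^2+2\langle R,TU\rangle=\|TR\|^2-\|U\|^2.\tag{3}$$

This suggests the constant. For symmetric $T$ we have $\|U\|^2=4\|\Pi(TR)\|^2$, and a rank-$k$ projection retains a fraction $k/m$ of the energy of an isotropic vector.

The difficulty is the constraint on the diagonal of $TA$. We make it cheap to satisfy by splitting a random symmetric matrix unevenly, according to the spectrum of $G$.

**Definition 4 (Mixing direction).** Let $W$ be a centered symmetric Gaussian matrix with $\mathbb E\,W_{ij}W_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $G$, with eigenvalues $g_p$. With the convention $0/0=0$, define $S$, a diagonal matrix $\Delta$, and $T,U$ by

$$u_p^\top Su_q=\frac{g_p}{g_p+g_q}\,u_p^\top Wu_q,\qquad \Delta_{ii}=\frac{(SG)_{ii}}{d_i},$$

$$T=S-\Delta,\qquad U=-\Pi\big((T+T^\top)R\big).$$

Then $TG$ has zero diagonal. If $d_i=0$, then $e_i\in\ker G$, so row $i$ of $T$ vanishes.

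**Lemma 2.** *Let $\Theta>0$ and $\kappa=\Theta^{-1}\sum_t\operatorname{rank}(\Pi_t)\|r_t\|^2$. If $\kappa>\beta(m)$, then*

$$\mathbb E\big(\|U\|^2-\|TR\|^2\big)\ge\Big(\sqrt\kappa-\sqrt{\beta(m)}\Big)^2\,\Theta .$$

### 3.2 A Bound for All Data Sets

**Proposition 3.** *Let $\ell=0$ and $\lambda\ge0$. For all observed values and missing positions, every stable point of $\Theta+\lambda\sum_{i\ne j}A_{ij}^2$ satisfies*

$$\sum_t k_t\|r_t\|^2\le\beta(m)\big(\Theta+\lambda\|A\|^2\big).\tag{4}$$

*In particular, if $k_t>\beta(m)$ for all $t$, every stable point of $\Theta$ has zero cost.*

For instance, let cells be missing independently with probability $\rho>\beta(m)/m$. By Hoeffding's inequality, all $k_t$ exceed $\beta(m)$ with probability at least $1-n\exp(-2m(\rho-\beta(m)/m)^2)$. The conclusion then holds simultaneously for all observed values.

Formula 4 also limits what a ridge penalty can do. If all $k_t\ge k>\beta(m)$, then

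$$\Theta\le\frac{\beta(m)}{k-\beta(m)}\,\lambda\|A\|^2.$$

For fixed $m$, a stable point with bounded coefficients and cost of order $n$ therefore requires $\lambda=\Omega(n)$.

### 3.3 Tightness

**Proposition 4.** *Let $\ell=0$ and let $k$ be an integer with $1\le k<(m-1)/4$. There are missing positions with $n=2m(m-1)$ and all $k_t=k$, and a nonempty open set of observed values, for which $\Theta$ has a local minimum with positive cost and positive definite Hessian.*

Let $k^*(m)$ be the largest $k$ for which a positive-cost local minimum can exist with at least $k$ missing cells in every tuple. Propositions 3 and 4 give

$$\frac{m-5}{4}\le k^*(m)\le\frac{m+17}{4}\qquad(m\ge289).$$

## 4 CONSEQUENCES FOR CONVERGENCE

Throughout this section, $\ell=0$ and there is no penalty.

A function without positive local minima may still have a valley that runs to infinity at a positive height. The mixing direction lowers the cost by a fixed factor, which excludes this too.

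**Proposition 5.** *Suppose all $k_t>\beta(m)$, and that for some filling the rows of $X$ together with $\mathbf 1^\top$ are linearly independent. For every $c>0$, the infimum of $\Theta$ on each connected component of $\{\Theta<c\}$ is zero.*

Next consider the simultaneous update $w\mapsto w-\eta\nabla\Theta(w)$ used in [1, Appendix A.4], where $w$ lists the missing cells and the free coefficients.

**Proposition 6.** *Suppose all $k_t>\beta(m)$. For all but finitely many constant step sizes $\eta>0$, the initial points $w$ from which this iteration converges to a positive-cost point form a Lebesgue null set.*

It remains to describe the zero-cost points.

**Definition 5 (Vacuous model).** A model is *vacuous on tuple $t$* if every assignment of values to that tuple's observed cells has a filling with $r_t=0$.

**Proposition 7.** *Fix the missing positions. For Lebesgue almost all observed values, the model at every zero-cost point is vacuous on all but at most $m^2$ tuples. If also $n>m^2$, then $\operatorname{rank}A\le\max_tk_t$.*

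Now suppose $n>m^2$ and $\beta(m)<k_t\le K<m$ for all $t$. Let $A^*$ be any nonsingular reference model, such as the true regression model of a distribution with nonsingular covariance. Propositions 3 and 7 and the Eckart–Young theorem show that, for almost all data, every stable point satisfies

$$\|A-A^*\|^2\ge(m-K)\,\sigma_{\min}(A^*)^2 .$$

This bound does not decrease with $n$, and it applies to every algorithm that returns a stable point.

## 5 INTERTEMPORAL DEPENDENCIES

Now let $\ell\ge1$. Let $F$ be $\mathcal BX$ with the mean of each row subtracted.

**Assumption 1 (Weak lag terms).** At the point considered, for some $0\le\delta<1/3$:

1. $\|F_i\|\le\delta\|R_i\|$ for every attribute $i$.
2. $\|\mathcal BZ\|\le\delta\|AZ\|$ for every admissible $Z$.

**Proposition 8.** *At a positive-cost stable point satisfying Assumption 1, the average $\bar k=\Theta^{-1}\sum_tk_t\|r_t\|^2$ obeys*

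$$(1-3\delta)\sqrt{\bar k}\le\left(\tfrac12+6\delta\right)\sqrt m+4 .$$

For small $\delta$, this says $\bar k/m\le\frac14+O(\delta)+O(m^{-1/2})$. It is a perturbation bound, informative only when $\delta<1/18$. Strong temporal structure can remove the threshold altogether.

**Proposition 9.** *Let $\ell=1$. For every $m\ge2$, some data set with all $k_t=m-1$ has a local minimum with positive cost and positive definite Hessian.*

## 6 RELATED WORK

**Joint imputation and learning.** The closest works are [1] and [2]. Resheff and Weinshall [2] formulate the intratemporal objective, minimize it by block coordinate descent, and present convergence to a local minimum as its main advantage. They also suggest regularization, and their experiments remove 5% of the cells. Neither their analysis nor the proofs of [1] identify which local minima exist.

Little and Rubin [3] showed that treating missing values as parameters of the complete-data likelihood is generally unreliable unless the missing fraction tends to zero. Proposition 3 addresses a stronger failure for the present cost: even biased positive-cost minima disappear, on every data set. We know of no earlier threshold of this kind.

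**Nonconvex landscapes.** Haeffele, You and Vidal [4] exhibit degenerate global optima of self-expressive losses with learned embeddings, in the spirit of Example 1. Ge, Lee and Ma [5] exclude spurious local minima in positive semidefinite matrix completion, under incoherence and random sampling. There the conclusion guarantees recovery, whereas here it leaves only vacuous models. Proposition 5 uses the notion of a valley from [6].

**Techniques.** Averaging a Hessian over Gaussian directions is an established method, used for example in [7]. The new ingredient is the direction in Definition 4, with estimates that do not depend on conditioning. Proposition 6 follows from Proposition 3 by the saddle-avoidance reasoning of [8]. We give that argument in full because our gradient is not globally Lipschitz.

## 7 CONCLUSION

For linear intratemporal models, positive-cost local minima can survive up to $m/4+O(1)$ missing cells in every tuple, and no further. Beyond this point, for generic data with $n>m^2$ and an observed cell in every tuple, stationarity guarantees cannot be upgraded to convergence to a nonsingular local minimizer.

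These results concern limits and learned models. They do not bound the cell error of a run that is stopped early. They also do not cover the five data sets of [1], which have at most 13 attributes and substantial lag terms. The exact value of $k^*(m)$ remains open.

## REFERENCES

[1] Y. Sun, X. Yang, S. Song, Y. Zhang, X. Yuan. Collaborative imputation for multivariate time series with convergence guarantee. ICDE, 2025. (We rely only on its Appendix A. The bibliographic details are from memory.)

[2] Y. S. Resheff, D. Weinshall. Optimized linear imputation. arXiv:1511.05309.

[3] R. J. A. Little, D. B. Rubin. On jointly estimating parameters and missing data by maximizing the complete-data likelihood. *The American Statistician* 37, 1983.

[4] B. D. Haeffele, C. You, R. Vidal. A critique of self-expressive deep subspace clustering. arXiv:2010.03697.

[5] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.

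[6] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

[7] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 2024.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## A PROOFS

### A.1 Proof of Lemma 1

(i) The normal equations make $R_i$ orthogonal to $\mathbf 1^\top$, to $X_j$ for $j\ne i$, and to the lagged copies of $X_i$. By Formula 1, $R_i-X_i$ is a combination of these vectors. Hence $\langle R_i,X_i\rangle=d_i$, and so $R\mathbf 1=0$ and $RX^\top=D$.

If $Gv=0$, then $v^\top R=0$, and therefore $v^\top D=0$. Conversely, $d_i=0$ gives $Ge_i=0$. For $\ell=0$,

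$$G=(AX+b\mathbf 1^\top)R^\top=AD.$$

(ii) Let $z$ be supported on $M_t$ with $Az=0$, and put $Z=ze_t^\top$. For every real $s$ and every $E$ with zero diagonal, Formula 2 gives

$$0\le Q(E,0,sZ)=\|EX\|^2+2s\,r_t^\top Ez .$$

Thus $R_{it}z_j=0$ for all $i\neq j$. Choose $i$ with $R_{it}\ne0$. Then $z=z_ie_i$, and $z_i=(Az)_i=0$. So the columns $Ae_j$, $j\in M_t$, are independent. ∎

### A.2 Proof of Lemma 2

Write $\|V\|_{\mathbb E}=(\mathbb E\|V\|^2)^{1/2}$, and let $u_{ip}$ be entry $i$ of $u_p$. Sums over $i$ run over $d_i>0$. Note that $\operatorname{tr}G=\Theta$ and $\sum_pg_pu_{ip}^2=d_i$.

**Moments.** The law of $W$ is the same in every orthonormal basis. For a symmetric matrix $L$ and a vector $r$,

$$\mathbb E[\langle L,W\rangle W]=2L,\qquad \mathbb E[Wrr^\top W]=\|r\|^2I+rr^\top.\tag{5}$$

The second identity gives $\mathbb E\|\Pi(WR)\|^2\ge\kappa\Theta$.

The matrices $S+S^\top$ and $W$ agree on the range of $G$, which contains every $r_t$. Therefore

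$$U=-\Pi(WR)+2\Pi(\Delta R),\qquad \|U\|_{\mathbb E}\ge\sqrt{\kappa\Theta}-2\|\Delta R\|_{\mathbb E}.\tag{6}$$

Put $h_{pq}=g_pg_q/(g_p+g_q)$, so that $h_{pq}\le\frac12\sqrt{g_pg_q}$. Symmetrizing in $p,q$ yields

$$\begin{aligned}\mathbb E\|SR\|^2&=\sum_{p,q}\frac{g_p^2g_q}{(g_p+g_q)^2}(1+\delta_{pq})=\frac12\sum_{p,q}h_{pq}+\frac\Theta4\\&\le\frac{(\operatorname{tr}G^{1/2})^2+\Theta}{4}\le\frac{m+1}4\,\Theta.\end{aligned}\tag{7}$$

Next, $(SG)_{ii}=\langle L_i,W\rangle$ for the symmetric matrix

$$L_i=\sum_{p,q}h_{pq}u_{ip}u_{iq}\,u_pu_q^\top .$$

The bound on $h_{pq}$ gives

$$\begin{aligned}\|L_i\|^2&=\sum_{p,q}h_{pq}^2u_{ip}^2u_{iq}^2\le\frac{d_i^2}4,\\ \|L_iR\|^2&=\sum_{p,q}h_{pq}^2g_qu_{ip}^2u_{iq}^2\le\frac{d_i\|Ge_i\|^2}4.\end{aligned}\tag{8}$$

Consequently,

$$y:=\frac{\mathbb E\|\Delta R\|^2}{\Theta}=\frac1\Theta\sum_i\frac{2\|L_i\|^2}{d_i}\le\frac12 .$$

Since $TG$ has zero diagonal, $\langle TR,\Delta R\rangle=0$. Hence $\|TR\|^2=\|SR\|^2-\|\Delta R\|^2$.

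**The bound for every $m\ge2$.** The function $\sqrt{(m+1)/4-y}+2\sqrt y$ increases on $[0,(m+1)/5]$, which contains $[0,1/2]$. Evaluating at $y=1/2$ and using Formula 7, we get

$$\|TR\|_{\mathbb E}+2\|\Delta R\|_{\mathbb E}\le\left(\tfrac12\sqrt{m-1}+\sqrt2\right)\sqrt\Theta.\tag{9}$$

Formulas 5–9 hold for every $\ell$ and every value of $\kappa$. For $m<289$, Formulas 6 and 9 give

$$\|U\|_{\mathbb E}\ge\|TR\|_{\mathbb E}+\big(\sqrt\kappa-\sqrt{\beta(m)}\big)\sqrt\Theta,$$

and squaring proves the claim.

**The bound for $m\ge289$.** Here we estimate the cross term in Formula 6 directly:

$$\begin{aligned}\mathbb E\langle\Pi(WR),\Delta R\rangle&\overset{(5)}{=}\sum_i\frac2{d_i}\sum_tR_{it}\,e_i^\top\Pi_tL_ir_t\\&\le\sum_i\frac{2\|L_iR\|}{\sqrt{d_i}}\overset{(8)}{\le}\sum_i\|Ge_i\|\le\sqrt m\,\|G\|.\end{aligned}$$

The first inequality uses $|e_i^\top\Pi_tL_ir_t|\le\|L_ir_t\|$ and Cauchy–Schwarz in $t$. Expand $\|U\|^2$, drop the nonnegative term $4\|\Pi(\Delta R)\|^2$, and apply Formula 7:

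$$\mathbb E\big(\|U\|^2-\|TR\|^2\big)\ge\kappa\Theta-\left[4\sqrt m\,\|G\|+\frac{(\operatorname{tr}G^{1/2})^2+\Theta}4\right].\tag{10}$$

Write $G^{1/2}=\mu I+N$ with $\operatorname{tr}N=0$, and put $v=\|N\|^2$. Then $\operatorname{tr}G^{1/2}=m\mu$ and $\Theta=m\mu^2+v$. Moreover,

$$\begin{aligned}\sqrt m\,\|G\|&\le\sqrt m\,\|\mu^2I+2\mu N\|+\sqrt m\,\|N^2\|\\&\le\sqrt{m^2\mu^4+4m\mu^2v}+\sqrt m\,v\\&\le m\mu^2+(2+\sqrt m)\,v.\end{aligned}$$

The bracket in Formula 10 is thus at most

$$\frac{m+17}4\,m\mu^2+\frac{33+16\sqrt m}4\,v\le\frac{m+17}4\,\Theta,$$

because $m\ge16\sqrt m+16$ for $m\ge289$. Finally, $\kappa-\beta(m)\ge(\sqrt\kappa-\sqrt{\beta(m)})^2$. ∎

### A.3 Proof of Proposition 3

First let $\lambda=0$. We may assume $\Theta>0$.

If $d_i>0$, Lemma 1(i) gives $(TA)_{ii}=(TG)_{ii}/d_i=0$. If $d_i=0$, row $i$ of $T$ vanishes. The direction of Section 3.1 is therefore allowed for every $W$.

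Stability and Formula 3 give $\|U\|^2\le\|TR\|^2$ for every $W$, so Lemma 2 forces $\kappa\le\beta(m)$. By Lemma 1(ii), $\kappa\Theta=\sum_tk_t\|r_t\|^2$. This is Formula 4.

For $\lambda>0$, append the columns of $\sqrt\lambda I$ to $X$ as fully observed tuples with no intercept. That is, extend $\mathbf 1$ by $m$ zeros. The residual becomes $[R,\sqrt\lambda A]$. Its squared norm $\Theta+\lambda\|A\|^2$ differs from the penalized cost by the constant $\lambda m$.

Nothing above used the entries of the vector $\mathbf 1$. Applying the case $\lambda=0$, with $k_t=0$ on the appended tuples, proves Formula 4. ∎

### A.4 Proof of Proposition 4

For each attribute $j$, arrange the other $m-1$ attributes in a cycle. For each of the $m-1$ arcs of length $k$, create two tuples $e_j$ and $-e_j$, and declare the cells of that arc missing.

Consider $A=I$, $b=0$ and the zero filling. Then $R=X$ vanishes on the missing cells, $X\mathbf 1=0$, and $XX^\top=2(m-1)I$. This point is stationary, with cost $n$.

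Let $V$ agree with $(E+E^\top)X+\dot b\mathbf 1^\top$ on the missing cells and vanish elsewhere. For $i\ne j$, exactly $k$ copies of $e_j$ and $k$ copies of $-e_j$ miss attribute $i$. Hence

$$\|V\|^2=2k\|E+E^\top\|^2+2k(m-1)\|\dot b\|^2 .$$

Completing the square in Formula 2 gives

$$\begin{aligned}Q&=2(m-1)\|E\|^2+n\|\dot b\|^2+\|Z+V\|^2-\|V\|^2\\&\ge2(m-1-4k)\|E\|^2+2(m-1)(m-k)\|\dot b\|^2+\|Z+V\|^2 .\end{aligned}$$

This is positive unless $(E,\dot b,Z)=0$. By the implicit function theorem, a stationary point with positive definite Hessian and positive cost persists under all sufficiently small changes of the observed values. ∎

### A.5 Proof of Proposition 5

Suppose a component $\Omega$ has infimum $\theta>0$. The set $\Omega$ is open. The fillings with the stated independence property are dense, because some minor is a nonzero polynomial in the missing cells. We can therefore choose a point of $\Omega$ with such a filling and with cost arbitrarily close to $\theta$.

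Replace its model by the least-squares model. By convexity in the model, this stays in $\Omega$ and does not raise the cost. Independence gives $d_i>0$ for all $i$. By Lemma 1(i), $G$ and $A=GD^{-1}$ are nonsingular. Thus $\operatorname{rank}\Pi_t=k_t$, and $TA$ has zero diagonal.

The quantity $\|U\|^2-\|TR\|^2$ is a quadratic form in $W$, and $\mathbb E\|W\|^2=m(m+1)$. Lemma 2 therefore provides a $W$ with $\|W\|=1$ and

$$\|U\|^2-\|TR\|^2\ge\gamma\Theta,\qquad\gamma=\frac{\big(\sqrt{\min_tk_t}-\sqrt{\beta(m)}\big)^2}{m(m+1)}\in(0,1).$$

For this $W$ we have $\|S\|\le1$, and $|\Delta_{ii}|\le1/2$ by Formula 8. Hence $\|T\|_{\rm op}\le3/2$ and $\|U\|\le2\sqrt\Theta$.

Change the sign of $W$, if necessary, so that the coefficient of $s$ in $\|(I+sT)(R+sU)\|^2$ is nonpositive. The cubic and quartic coefficients are at most $21\Theta$ and $9\Theta$. For $0\le s\le\gamma/60$, we obtain

$$\|(I+sT)(R+sU)\|^2\le(1-\gamma s^2+30s^3)\,\Theta\le(1-\gamma s^2/2)\,\Theta .$$

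This segment lies in $\Omega$ and multiplies the cost by at most $1-\gamma^3/7200$. Starting close enough to $\theta$ gives a contradiction. ∎

### A.6 Proof of Proposition 6

Let $\Psi(w)=w-\eta\nabla\Theta(w)$. Exclude the finitely many $\eta$ for which the Jacobian $\Psi'(0)$ is singular. Then $\det\Psi'$ is a nonzero polynomial, so $\Psi$ is a local diffeomorphism outside a null set. Preimages of null sets under $\Psi$ are therefore null.

Let $w^*$ be a stationary point with positive cost. By Proposition 3, the symmetric matrix $J=\Psi'(w^*)$ has an eigenvalue greater than 1. Let $V_+$ be the sum of its eigenspaces with eigenvalues of modulus greater than 1, and let $1+4\epsilon$ be the least such modulus. Choose an open ball $O$ around $w^*$ on which $\|\Psi'-J\|_{\rm op}\le\epsilon$.

Suppose two points of $O$ have difference $p+q$, where $p\in V_+$, $q\perp V_+$ and $\|q\|\le\|p\|$. The corresponding components of the difference of their images satisfy

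$$\|q'\|\le(1+2\epsilon)\|p\|\le\|p'\| .$$

If both orbits remain in $O$ forever, iterating this inequality forces $p=0$. Thus the Borel set of points whose orbits remain in $O$ meets each translate of $V_+$ at most once. It is null by Fubini's theorem.

Countably many such balls cover all positive-cost stationary points. The limit of a convergent orbit is stationary, so an orbit with a positive-cost limit eventually remains in one of these balls. Its initial point lies in a countable union of iterated preimages of null sets. ∎

### A.7 Proof of Proposition 7

Let $\nu$ be the number of observed cells. A model $(A,b)$ has $m^2$ free coefficients. For a fixed model, the observed vectors of tuple $t$ that admit a zero-residual filling form an affine subspace, possibly empty. It is proper unless the model is vacuous on $t$.

Consider the pairs (model, observed values) that admit a zero-cost filling and have more than $m^2$ nonvacuous tuples. They form a semialgebraic set, whose fibre over each model has dimension at most $\nu-m^2-1$.

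The dimension of a semialgebraic set is at most the dimension of the base plus the largest fibre dimension, and projections do not increase dimension [9, Chapter 4]. The exceptional observed values therefore have dimension at most $\nu-1$, and form a null set.

Outside this set, if $n>m^2$, the model is vacuous on some tuple $t$. Then every column of $A$ lies in $\operatorname{span}\{Ae_j:j\in M_t\}$, so $\operatorname{rank}A\le k_t$. ∎

### A.8 Proof of Proposition 8

Assumption 1.2 and Lemma 1(ii) give $\kappa=\bar k$. Write $R-F=AX+c\mathbf 1^\top$. By Lemma 1(i), $(R-F)R^\top=AD$.

Define a diagonal matrix $\Gamma$ by $\Gamma_{ii}=\langle(TF)_i,R_i\rangle/d_i$, and put $T'=T+\Gamma$. If $d_i>0$, then $(TA)_{ii}=-\Gamma_{ii}$. If $d_i=0$, row $i$ of $T'$ vanishes. Hence $T'A$ has zero diagonal. Cauchy–Schwarz and Assumption 1.1 give

$$\|\Gamma R\|\le\|TF\|,\qquad\|\Gamma F\|\le\delta\|TF\| .$$

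Choose an admissible $Z$ with $AZ=U':=-\Pi((T'+T'^\top)R)$, and put $\xi=\mathcal BZ-T'F$. Formula 2 becomes

$$0\le Q(T'A,T'c,Z)=\|T'R+\xi\|^2-\|U'\|^2+2\langle\xi,U'\rangle .$$

For nonnegative numbers, $x^2\le a^2+2zx$ implies $x\le a+2z$. Hence $\|U'\|\le\|T'R\|+3\|\xi\|$. We also have

$$\begin{aligned}\|T'R\|&\le\|TR\|+\|TF\|,\\ \|\xi\|&\le\delta\|U'\|+(1+\delta)\|TF\|,\\ \|U\|&\le\|U'\|+2\|TF\|,\end{aligned}$$

where the second line uses Assumption 1.2. Together, these inequalities give

$$(1-3\delta)\|U\|\le\|TR\|+6\|TF\|.\tag{11}$$

In the basis $(u_p)$, the matrix $\mathbb E[S^\top S]$ is diagonal, with entries at most $m-1+\frac12$. By Assumption 1.1,

$$\|TF\|_{\mathbb E}\le\sqrt m\,\|F\|+\delta\|\Delta R\|_{\mathbb E}\le\delta(\sqrt m+1)\sqrt\Theta .$$

We conclude that

$$\begin{aligned}(1-3\delta)\sqrt{\bar k\Theta}&\overset{(6),(11)}{\le}\|TR\|_{\mathbb E}+2\|\Delta R\|_{\mathbb E}+6\|TF\|_{\mathbb E}\\&\overset{(9)}{\le}\left(\tfrac12\sqrt{m-1}+\sqrt2+6\delta(\sqrt m+1)\right)\sqrt\Theta .\end{aligned}$$

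The claim follows because $\sqrt2+6\delta<4$. ∎

### A.9 Proof of Proposition 9

Let $n=m(2m+2)$, and divide time into $m$ consecutive blocks of length $2m+2$. Observe attribute $j$ only in block $j$. Put $\omega_j=2\pi j/n\in(0,\pi/3]$, and take

$$X_{jt}=\cos(\omega_jt),\qquad A=I,\qquad b=0,\qquad\phi_{j,\pm1}=-\frac1{2\cos\omega_j}.$$

Then $R=0$. Temporarily treat the last observed cell of attribute 1 as an additional unknown. We claim that the derivative of $R$ with respect to all unknowns is injective.

A vector in its kernel satisfies, for every $j$,

$$P_jZ_j+\sum_{i\ne j}E_{ji}X_i+\sum_{s=\pm1}\dot\phi_{js}X_{j,\cdot+s}+\dot b_j\mathbf 1^\top=0,$$

where $P_j$ is the cyclic filter with multiplier $1-\cos\omega/\cos\omega_j$. This multiplier vanishes only at $\pm\omega_j$. The Fourier transform of $Z_j$ is therefore supported on the $2m+1$ frequencies $0,\pm\omega_1,\dots,\pm\omega_m$.

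Since $Z_j$ vanishes at $2m+1$ consecutive times, the Vandermonde determinant gives $Z_j=0$. The other vectors in the equation are linearly independent, because the frequencies are distinct and $\sin2\omega_j\ne0$. This proves the claim.

It follows that our point is an isolated zero of $R$ in the enlarged set of unknowns. It also follows that the Hessian of $\Theta$ in the original unknowns is positive definite.

Now change the selected observation by a small $\epsilon\ne0$. The implicit function theorem gives a nearby stationary point with positive definite Hessian. Its cost is positive, because the zero of $R$ was isolated. ∎
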